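# The Price of Making Expert Demonstration a Best Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) treats a demonstrator as an expert who maximizes the reward of the demonstration itself. Hadfield-Menell et al. (2016) gave a cooperative game in which a human facing IRL does better by teaching. We ask whether another learner could remove this incentive, and at what cost. We study linear rewards in fixed dimension $d\ge3$, with a passive robot that watches $n$ binary tasks known to the human in advance. For tasks in general position, expert demonstration is a best response only to weighted feature matching. When the tasks in both phases are uniformly random, the least regret of any learner with this property is $n^{-(d+2)/(2d-2)}$, against $n^{-2}$ for IRL, both up to logarithmic factors. In the same game, every learner with nearly optimal worst-case regret offers some human a gain from teaching as large as that regret, up to polylogarithmic factors. If the random tasks are instead revealed one at a time, we give a learner that makes expert demonstration an exact best response and has expected regret $O(\log^2 n/n^2)$.

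## 1 Introduction

"*Any observed statistical regularity will tend to collapse once pressure is placed upon it for control purposes.*" Goodhart (1975) was writing about monetary policy, but apprenticeship learning has the same difficulty. People usually choose the option they prefer, and IRL uses this regularity to control a robot. A person who knows that her choices will control the robot has a new reason to choose differently.

Hadfield-Menell et al. (2016) made this precise in their model of *cooperative inverse reinforcement learning* (CIRL), where a human $\mathbf H$ and a robot $\mathbf R$ share a reward that only $\mathbf H$ knows. Their Theorem 3 gives a game in which demonstration by expert (DBE) is not a best response to IRL. They advise designers to expect users to depart from DBE.

That theorem concerns one learner in one game, so it leaves room for a repair. A designer could look for a learner under which DBE *is* a best response. Its users would not need to understand it, and its data would follow the assumed model. We call such a learner *expert-compatible*. We determine what compatibility costs when rewards are linear in $d\ge3$ features and the robot passively watches $n$ binary tasks.

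**Reduction to feature matching.** Suppose the tasks are in general position and $\mathbf H$ knows them in advance. Then a compatible learner must deploy feature counts that equal a constant plus a fixed weighted sum of the demonstrated features (Theorem 1). If the robot has a single new binary decision to make, it must ignore the expert's demonstrations, however many there are.

**A sharp exponent.** Suppose the robot is deployed on uniformly random tasks, so that feature matching does converge. For random demonstration tasks known in advance, the best compatible learner has regret $n^{-\alpha}$ up to logarithms, where
$$\alpha=\frac{d+2}{2d-2}$$
(Theorem 2). Thus the conclusion of Hadfield-Menell et al. extends to *every* learner that beats this exponent, and the exponent cannot be lowered. Ignoring logarithms, IRL reaches regret $\varepsilon$ with $\varepsilon^{-1/2}$ demonstrations. A compatible learner needs $\varepsilon^{-1/\alpha}$, and $1/\alpha$ tends to $2$ as $d$ grows.

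**The size of the incentive.** In that game, approximate compatibility does not rescue the fastest learners. With high probability, every learner whose worst-case regret is $n^{-2}$ up to polylogarithmic factors has a worst-case teaching gain of the same order (Theorem 3).

**Unpredictable tasks.** The cost comes from the human's ability to look ahead. If the same random tasks arrive one at a time, a compatible learner attains the IRL rate up to logarithms (Theorem 4).

## 2 Related Work

We draw on three lines of work.

**Cooperative inverse reinforcement learning.** Later work on CIRL computes or learns good policy pairs (Malik et al., 2018; Ananthakrishnan et al., 2026; Lazarski and Fisac, 2026). Ho et al. (2016) found that people demonstrate differently when they teach. Milli and Dragan (2019) studied the cost of assuming the wrong kind of demonstrator. We fix the human behavior that IRL assumes and optimize over all robots that make it rational. Feature matching as a learning principle is due to Abbeel and Ng (2004).

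**Strategyproof learning and elicitation.** The impossibility results of Fickinger et al. (2020) and Kleine Buening et al. (2025) rest on conflict among several people. For example, the latter prove a suboptimality bound of $(k-1)/k$ for $k$ labelers, which vanishes at $k=1$. They also remark that a labeler may flip noisy labels in order to teach. Our bounds hold for one noiseless human whose reward the robot shares.

The closest characterization we know is that of Pęski and Stewart (2025). They ask which beliefs an experimenter can pay to elicit without distorting a subject's choices. For products of tasks, they obtain weighted sums of task payoffs by examining cycles of adjacent actions. We also use such cycles. Our setting has no payments, and all tasks share one low-dimensional parameter. Our main concern is the resulting learning rate.

**Zonotopes.** The exact case of Theorem 1 is in essence a known geometric fact: a zonotope whose two-dimensional faces are parallelograms can be deformed only by translating it and rescaling its generators. The method goes back to Shephard (1963) and McMullen (1973). We need a local, quantitative version.

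The exponent $\alpha$ is that of approximating a ball by zonotopes. The lower bound for that problem is due to Bourgain, Lindenstrauss and Milman (1989), and the upper bounds to Bourgain and Lindenstrauss (1988), Matoušek (1996) and Siegel (2023). Mao and Xu (2025) give related lower bounds for ReLU networks with separated directions. To handle random directions, signed weights and average error, we adapt the test functions used in cubature lower bounds (see Hesse, 2006) and the local moment matching of Bourgain and Lindenstrauss. The learner in Theorem 4 combines a control variate with the familiar device of paying for one random task (see Azrieli et al., 2018).

## 3 Expert-Compatible Apprenticeship Learning

This section defines the games, characterizes compatible learners, and bounds their regret. Proofs are in the appendix.

### 3.1 Formulation

Fix $d\ge3$. Let $S$ be the unit sphere in $\mathbb R^d$ and $\mu$ its uniform probability measure. Set $\kappa=\int|z_1|\,d\mu(z)$. The positive constants $c,C$ depend only on $d$ and may change from line to line. Statements about rates assume that $n$ is large enough in terms of $d$.

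**Definition 1.** A *binary apprenticeship game* is a two-phase CIRL game given by tasks $x_1,\dots,x_n\in S$, a nonempty compact convex set $Q\subset\mathbb R^d$, and weights $w\ge0$ and $L>0$. These are common knowledge. Only $\mathbf H$ observes the reward parameter $\theta\sim\mu$.

- In step $i$ of the learning phase, $\mathbf H$ chooses $y_i\in\{-1,1\}$ while $\mathbf R$ watches. The reward is $w\,y_i\,\theta\cdot x_i$.
- In the deployment phase, $\mathbf R$ acts alone. The expected feature counts that it can achieve form the set $LQ$.

A *learner* is a map $g:\{-1,1\}^n\to Q$. Both players receive
$$U(\theta,y)=w\sum_i y_i\,\theta\cdot x_i+L\,\theta\cdot g(y).$$

Since $Q$ is convex, randomized learners are included. The case $w=0$ describes a labeler who answers a batch of pairwise comparisons.

The hyperplanes $x_i^\perp$ are *walls*. They divide $\mathbb R^d$ into open cones called *cells*. For $\theta$ in a cell, the *expert demonstration* is $y(\theta)=(\operatorname{sign}\theta\cdot x_i)_i$. We abbreviate $g(y(\theta))$ to $g(\theta)$. Suprema over $\theta$ range over unit vectors off the walls.

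**Definition 2.** The *regret* of $g$ at $\theta$ is $e(\theta)=\max_{q\in Q}\theta\cdot q-\theta\cdot g(\theta)$. Its *Bayes regret* is $\bar r=\int e\,d\mu$, and its *worst-case regret* is $r=\sup e$. Its *teaching gain* is
$$\delta=\frac1L\sup_\theta\max_y\big[U(\theta,y)-U(\theta,y(\theta))\big].$$
The learner is *expert-compatible* if $\delta=0$, that is, if DBE is a best response to it.

**Remark 1.** A deviation cannot increase the reward of the learning phase, so $\delta\le r$. A profitable deviation benefits both players. Its drawback is that the demonstrations no longer follow the model used to interpret them.

### 3.2 Structural Results for Compatible Learners

The tasks are in *general position* if $n\ge d$ and every $d$ of them are linearly independent. Let $\sigma$ be the smallest singular value of any $d\times d$ matrix whose rows are distinct tasks.

**Theorem 1.** *Let the tasks be in general position. For every learner there are $b\in\mathbb R^d$ and $c_1,\dots,c_n\in\mathbb R$ such that every expert demonstration $y$ satisfies*
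$$\Big|g(y)-b-\sum_i c_iy_ix_i\Big|\le 14dn^2\delta/\sigma^2 .$$
*In particular, a compatible learner agrees on expert demonstrations with the weighted feature matcher $b+\sum_i c_iy_ix_i$. Conversely, a weighted feature matcher with values in $Q$ and all $c_i\ge0$ is compatible.*

The weights may depend on all the tasks, but they cannot depend on the human's answers. So the learner cannot give an answer more weight after finding that it was the informative one.

**Corollary 1.** *Let the tasks be in general position and let $g$ be compatible.*

*(a) If no task lies in the linear span of $Q-Q$, then $g$ is constant on expert demonstrations.*

*(b) If $Q$ is not centrally symmetric, then $\bar r$ is at least a positive constant that depends only on $Q$.*

**Example.** An office uses paperclips, staples and envelopes. For each item, $\mathbf H$ either adds one to the stock or removes one, so the tasks are the three coordinate vectors. Then $\mathbf R$ adds or removes $L$ kits, each containing one of every item. IRL takes a majority vote of the three answers. A human with $\theta\propto(1,-\varepsilon,-\varepsilon)$ and $\varepsilon$ small should add an unwanted staple to change that vote. By Corollary 1(a), every rule that responds to her answers has a defect of this kind. Adding generic tasks does not remove it.

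**Remark 2.** General position is needed. Let the tasks be the normalized differences of pairs of coordinate vectors, and let $Q$ be the standard simplex. The expert demonstration identifies the largest coordinate of $\theta$. Hence $r=\delta=0$ is achievable, although $Q$ is not centrally symmetric.

### 3.3 The Price of Compatibility

We now take a deployment phase that suits feature matching. The robot is given a fresh task $z\sim\mu$ and chooses a sign, as the human did. A policy with mean action $f(z)\in[-1,1]$ has expected features $\int f(z)z\,d\mu$. These vectors fill the ball of radius $\kappa$. After rescaling $L$, we may take $Q$ to be the unit ball, and we call this the *ball game*. Since $|g|\le1$,
$$e(\theta)=1-\theta\cdot g(\theta)\ge\tfrac12|g(\theta)-\theta|^2. \tag{1}$$

By *IRL* we mean the best response to DBE, which optimizes the posterior mean of $\theta$. By *random tasks* we mean independent draws from $\mu$, announced before play.

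**Proposition 1.** *For random tasks, with probability $1-O(n^{-2})$, IRL has $r\le C\operatorname{diam}(Q)\log n/n$ for every $Q$, and $r\le C\log^2n/n^2$ in the ball game. In the ball game with any tasks, every learner has $\bar r\ge cn^{-2}$.*

**Theorem 2.** *Consider the ball game, with any $w\ge0$ and $L>0$.*

*(a) For all tasks in general position, every compatible learner has $r\ge cn^{-\alpha}$. Some tasks in general position admit a compatible learner with $r\le Cn^{-\alpha}$.*

*(b) For random tasks, the following holds with probability $1-O(1/n)$. Every learner with $\delta\le n^{-2d-6}$ has*
$$\bar r\ge c\,n^{-\alpha}(\log n)^{-1/2},$$
*and some compatible learner has $r\le Cn^{-\alpha}(\log n)^{\alpha+1/2}$.*

Since $\alpha\le5/4$, the gap to IRL is polynomial for every $d\ge3$. Theorem 2 guarantees only a small teaching gain for faster learners. Near the optimal worst-case rate, the gain is almost as large as Remark 1 permits.

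**Theorem 3.** *Consider the ball game with random tasks, and let $1\le K\le n^{1/80}$. With probability at least $1-C/K^2$, every learner with $r\le K^2/n^2$ has*
$$\delta\ge K^{-(80d+200)}\,n^{-2}.$$

We have not optimized the power of $K$. Taking $K=C\log n$ covers IRL and every learner that meets its guarantee in Proposition 1.

### 3.4 Eliciting Expert Demonstrations

We now change one feature of the ball game. The tasks are still independent draws from $\mu$, but $x_i$ is revealed only at step $i$. A learner maps the tasks and answers to $Q$. The human may use any policy that depends on $\theta$ and on what she has seen.

**Theorem 4.** *In the ball game with random tasks revealed one at a time, there is a learner to which DBE is a best response for all $w\ge0$ and $L>0$. Its regret, averaged over the tasks, is at most $C\log^2n/n^2$ for every $\theta$.*

The learner uses half of the tasks to form an estimate of $\theta$. It then waits for one task that this estimate leaves in doubt, and makes a correction based on the answer. In expectation the correction cancels the error of the estimate exactly, so $\mathbf H$ gains nothing by steering the estimate.

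## 4 Conclusion and Future Work

For generic binary tasks known in advance, removing the incentive to teach forces weighted feature matching. This prevents learning in some games, and in the ball game it lowers the rate exponent from $2$ to $\alpha$. In that game, a designer can recover the faster rate by keeping future tasks unpredictable.

Our results assume binary tasks, a passive robot, a noiseless human and fixed dimension. A logarithmic gap remains in Theorem 2(b). Theorem 3 concerns worst cases over $\theta$, and we do not know the full trade-off between Bayes regret and average teaching gain. Another open case is a learning phase in which the human's actions determine which tasks she meets.

## 5 Appendix: Proofs

### 5.1 Structural Results

Suppose two cells $A,A'$ share a facet on wall $i$, and $\theta$ lies in the closure of that facet. The two demonstrations earn the same learning reward at $\theta$. Approaching $\theta$ from each cell in Definition 2 gives
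$$|\theta\cdot(g(A)-g(A'))|\le\delta|\theta|. \tag{2}$$

**Lemma 1.** *Let unit vectors $x_1,\dots,x_n$ be in general position, and let $g$ assign vectors to cells so that (2) holds. Let $\Omega$ be a nonempty open convex cone, possibly $\mathbb R^d$. Let $I$ be a set of $N$ indices that includes every wall containing a nonzero point of the closure of a cell that meets $\Omega$. Suppose every $d$ normals from $I$ form a matrix with least singular value at least $\sigma>0$. Then for some $b$ and $c_i$,*
$$\Big|g(\theta)-b-\sum_i c_i\operatorname{sign}(\theta\cdot x_i)x_i\Big|\le14dN^2\delta/\sigma^2$$
*for all $\theta\in\Omega$ off the walls. The sum is over the walls that meet $\Omega$.*

*Proof.* The *jump* across a facet on wall $i$ is the value of $g$ on the positive side minus its value on the negative side. Note that $\sigma\le1$, and put $\eta=2d\delta/\sigma$.

*Step 1: each jump is nearly normal to its wall.* Take a facet on wall $i$ that meets $\Omega$, with jump $J$. Its closure is a pointed cone of dimension $d-1$. Let the unit vector $v_0$ span an extreme ray. By general position, $v_0$ lies on exactly $d-1$ walls, say $i,j_1,\dots,j_{d-2}$.

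For each $k$, the face of this cone cut out by the walls $j_l$ with $l\ne k$ is two-dimensional. Let the unit vector $v_k$ span its other extreme ray. This ray lies on a further wall $j'\notin\{i,j_1,\dots,j_{d-2}\}$. Apply the matrix with rows $x_i,x_{j_1},\dots,x_{j_{d-2}},x_{j'}$ to $v_k$. The only nonzero entry is $x_{j_k}\cdot v_k$, so $|x_{j_k}\cdot v_k|\ge\sigma$.

Write $J=ax_i+a_0v_0+\sum_ka_kx_{j_k}$. Inequality (2) at $v_0$ gives $|a_0|\le\delta$. At $v_k$ it then gives $|a_k|\le2\delta/\sigma$. Hence $J$ is within $\eta$ of the line $\mathbb Rx_i$.

*Step 2: the jump is nearly constant along a wall.* Take two facets on wall $i$ that meet $\Omega$, and join them by a generic segment in $x_i^\perp\cap\Omega$. Since $d\ge3$, any three normals are independent. The segment therefore crosses the other walls one at a time, each at most once.

Four cells surround a crossing with wall $j$. Indexing them by their signs on $i$ and $j$, put
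$$\Delta=g_{++}-g_{+-}-g_{-+}+g_{--}.$$
This is a difference of two jumps across $i$, and also a difference of two jumps across $j$. It is thus within $2\eta$ of both $\mathbb Rx_i$ and $\mathbb Rx_j$. Since $\operatorname{dist}(x_i,\mathbb Rx_j)\ge\sigma$, we obtain $|\Delta|\le2\eta+4\eta/\sigma\le6\eta/\sigma$. So all jumps across wall $i$ in $\Omega$ are within $7N\eta/\sigma$ of a single vector $2c_ix_i$.

*Step 3: summing the jumps.* Choose $b$ to make the approximation exact on one cell that meets $\Omega$. A generic segment in $\Omega$ reaches any other such cell after at most $N$ crossings. The total error is at most $7N^2\eta/\sigma$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\Omega=\mathbb R^d$. For the converse, a weighted feature matcher gives
$$U(\theta,y)=L\theta\cdot b+\sum_i(w+Lc_i)\,y_i\,\theta\cdot x_i,$$
which $y(\theta)$ maximizes. ∎

*Proof of Corollary 1.* (a) The jump $2c_ix_i$ belongs to $Q-Q$, so $c_i=0$.

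(b) Let $h_Q(\theta)=\max_{q\in Q}\theta\cdot q$. Theorem 1 gives $e(\theta)-e(-\theta)=h_Q(\theta)-h_Q(-\theta)-2b\cdot\theta$. Since $e\ge0$,
$$2\bar r\ge\min_b\int|h_Q(\theta)-h_Q(-\theta)-2b\cdot\theta|\,d\mu .$$
The minimum is attained, and it is zero only if $Q-b=-(Q-b)$. ∎

### 5.2 Random Tasks

**Lemma 2.** *(i) For $n$ random tasks, with probability $1-O(n^{-2})$, every cell meets $S$ in a set of diameter at most $C\log n/n$.*

*(ii) Take $d$ independent unit vectors whose densities with respect to $\mu$ are bounded by a constant. The matrix they form has least singular value below $t$ with probability at most $Ct$.*

*Proof.* (i) We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension $O(d)$, with probability $1-O(n^{-2})$, a sample of size $n$ meets every member of measure at least $C\log n/n$. Apply it to the sets $\{x:(\theta\cdot x)(\theta'\cdot x)<0\}$, which have measure $\angle(\theta,\theta')/\pi$.

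(ii) On this event, some row is within $\sqrt d\,t$ of the span of the others. Given the other rows, that has probability at most $Ct$. ∎

*Proof of Proposition 1.* Cells are convex cones, so the normalized posterior mean $\hat\theta$ lies in the cell of $\theta$. The regret is at most $|\theta-\hat\theta|\operatorname{diam}Q$, and in the ball game it equals $|\theta-\hat\theta|^2/2$. Lemma 2(i) gives the upper bounds.

There are at most $Cn^{d-1}$ cells. Balls of radius $c/n$ around the corresponding values of $g$ cover at most half of $S$. Now (1) gives the lower bound. ∎

**Lemma 3.** *Let $P$ be a Poisson process on $S$ with intensity proportional to $\mu$, and let $0<h\le1$. Suppose the measurable function $A(z,P)$ depends only on the points of $P$ within distance $h$ of $\pm z$, and $|A(z,P)|\le a(z)$. Then $Z=\int A(z,P)\,d\mu(z)$ satisfies*
$$\Pr(|Z-\mathbb EZ|>t)\le2\exp\!\Big(-\frac{ct^2}{h^{d-1}\|a\|_2^2}\Big).$$

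*Proof.* Take a maximal $h$-separated set $\{p_j\}\subset S$. The restrictions of $P$ to its Voronoi regions are independent. Changing the $j$th restriction affects $A$ only on the set $B_j$ of points within $2h$ of $\pm p_j$. It therefore changes $Z$ by at most $b_j=2\int_{B_j}a\,d\mu$.

The sets $B_j$ have measure at most $Ch^{d-1}$ and bounded overlap. By Cauchy–Schwarz, $\sum b_j^2\le Ch^{d-1}\|a\|_2^2$. The bounded differences inequality (McDiarmid, 1989) bounds the tail by $2\exp(-2t^2/\sum b_j^2)$. ∎

We couple $P$ with the tasks by extending them to an infinite i.i.d. sequence and taking a Poisson number of initial terms.

### 5.3 Lower Bounds in Theorem 2

Put $s=(d+2)/2$. The cosine transform is $TF(x)=\int|\theta\cdot x|F(\theta)\,d\mu(\theta)$. It multiplies spherical harmonics of even degree $k$ by a number $\lambda_k$, where $\lambda_0=\kappa$ and $|\lambda_k|\ge c(1+k)^{-s}$ (Groemer, 1996, §3.4). The spherical Laplacian $\Delta_S$ has eigenvalues $-k(k+d-2)$. For $0<h\le1$ we have $(1+k)^s\le Ch^{-s}(1+(hk)^{2d})$. Hence every smooth even $f$ satisfies
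$$\|T^{-1}f\|_2\le Ch^{-s}\big(\|f\|_2+h^{2d}\|\Delta_S^df\|_2\big). \tag{3}$$

**A test function.** Let $\psi_z(x)$ be a fixed smooth nonnegative bump function of $|x-z|^2/h^2$, supported on $|x-z|\le h$ and normalized to have integral one. Then $\psi_z+h^{2d}|\Delta_S^d\psi_z|\le Ch^{-(d-1)}$. Put $\Psi_z=(\psi_z+\psi_{-z})/2$ and $\Gamma_z=T^{-1}\Psi_z$. By rotation invariance, $\Gamma_z(\theta)$ depends only on $\theta\cdot z$. Its integral is $1/\kappa$, and (3) gives
$$\|\Gamma_z\|_2^2\le Ch^{-2s-(d-1)}. \tag{4}$$

Let $P$ be a finite subset of $S$, and take $h=cn^{-1/(d-1)}$ with $c$ small. Let $\xi(z)$ be the indicator that $z$ is farther than $h$ from $P\cup(-P)$. Define
$$F=\int\xi(z)\Gamma_z\,d\mu(z),\qquad f=TF=\int\xi(z)\Psi_z\,d\mu(z).$$
Then $|f|\le1$ and $|\Delta_S^df|\le Ch^{-2d}$. So (3) gives $\|F\|_2\le Ch^{-s}\le Cn^\alpha$.

Suppose $P$ contains the tasks and $|P|\le3n$. Then $f(x_i)=0$, which says that $F$ is orthogonal to $|\theta\cdot x_i|$. Being even, $F$ is also orthogonal to linear functions. Our choice of $h$ ensures $\int\xi\,d\mu\ge1/2$, so $\int F\,d\mu\ge1/2$. By Theorem 1, $e$ is uniformly within $14dn^2\delta/\sigma^2$ of $1-b\cdot\theta-\sum_ic_i|\theta\cdot x_i|$. Therefore
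$$\int eF\,d\mu\ge\tfrac12-Cn^{\alpha+2}\delta/\sigma^2. \tag{5}$$

**Part (a).** Let $P$ be the set of tasks. With $\delta=0$, (5) gives $1/2\le r\|F\|_2\le Crn^\alpha$.

**Part (b).** Let $P$ be Poisson with intensity $2n\mu$. Except with probability $e^{-cn}$, it contains the tasks and has at most $3n$ points. Lemma 2(ii) and a union bound give $\sigma\ge n^{-d-1}$ with probability $1-O(1/n)$. If $\delta\le n^{-2d-6}$, the right side of (5) is then at least $1/2-Cn^{\alpha-2}\ge1/4$.

Fix $\theta$ and apply Lemma 3 to $A(z,P)=\xi(z)\Gamma_z(\theta)$. By (4),
$$\Pr(|F(\theta)-\mathbb EF(\theta)|>t)\le2e^{-ct^2/n^{2\alpha}}.$$
Also $\mathbb EF(\theta)\le1/\kappa$, because $\mathbb E\xi(z)$ does not depend on $z$. Take $t=Cn^\alpha\sqrt{\log n}$ with $C$ large. Integrating the tail gives $\mathbb E\int(F-t)_+\,d\mu\le1/n$. Thus $\int(F-t)_+\,d\mu\le1/16$ with probability $1-O(1/n)$.

None of these events depends on the learner. Since $0\le e\le2$, on their intersection we have
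$$\tfrac14\le\int eF\,d\mu\le t\,\bar r+\tfrac18 .$$
Hence $\bar r\ge1/(8t)$. ∎

### 5.4 Upper Bounds in Theorem 2

It suffices to find $c_i\ge0$ and $M>0$ such that
$$\Big|\sum_ic_i|\theta\cdot x_i|-M\Big|\le\varepsilon M\quad\text{for all }\theta\in S. \tag{6}$$
Indeed, set $g(y)=\sum_ic_iy_ix_i/((1+\varepsilon)M)$. Then $\theta\cdot g(y)\le1$ for all $\theta\in S$ and all $y$, so $g$ takes values in the ball. It is compatible by Theorem 1, and $r\le2\varepsilon$.

**Part (a).** Siegel (2023, Theorem 1) proves that for each probability measure $\tau$ on $S$, there is a probability measure $\tau'$ on $n$ points with
$$\sup_{\theta\in S}\Big|\int|\theta\cdot x|\,d(\tau-\tau')(x)\Big|\le Cn^{-\alpha}.$$
Take $\tau=\mu$ and perturb the points slightly into general position. This gives (6) with $M=\kappa$ and $\varepsilon=Cn^{-\alpha}$.

**Part (b).** Let $P$ be Poisson with intensity $n\mu/2$, and put $h=C(\log n/n)^{1/(d-1)}$. With probability $1-O(1/n)$, the set $P$ is contained in the tasks and meets every cap of radius $h/10$. The second claim follows from a union bound over an $h/20$-net.

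Call $z\in S$ *covered* if $z=\sum_pa_pp$ with all $a_p\ge0$, where $p$ ranges over the points of $P\cup(-P)$ within $h$ of $z$. On the event above, every $z$ is covered. Otherwise, Farkas' lemma gives an open hemisphere that contains $z$ and none of these points. That hemisphere contains a cap of radius $h/10$ lying within $h$ of $z$, a contradiction.

For covered $z$, let $(a_p(z))$ be the representation of least Euclidean norm. This choice commutes with rotations. Taking the inner product with $z$ gives $\sum_pa_p(z)\le2$. Define
$$A_\theta(z,P)=\sum_pa_p(z)|\theta\cdot p|-|\theta\cdot z|$$
for covered $z$, and set $A_\theta=0$ otherwise. If $|\theta\cdot z|>h$, all the numbers $\theta\cdot p$ have the same sign, so $A_\theta=0$. In the remaining case, $0\le A_\theta\le4h$. Lemma 3 therefore applies to $Z(\theta)=\int A_\theta\,d\mu$, with $h^{d-1}\|a\|_2^2\le Ch^{2s}$.

By rotation invariance, $\mathbb EZ(\theta)$ is a constant $M_0\ge0$. The function $Z$ is $3$-Lipschitz. A union bound over an $n^{-2}$-net gives $\sup|Z-M_0|\le Ch^s\sqrt{\log n}$ with probability $1-O(1/n)$. When every $z$ is covered,
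$$\kappa+Z(\theta)=\sum_{x\in P}|\theta\cdot x|\int\big(a_x(z)+a_{-x}(z)\big)\,d\mu(z).$$
This proves (6) with $M=\kappa+M_0$ and $\varepsilon=C(\log n/n)^\alpha\sqrt{\log n}$. ∎

### 5.5 Proof of Theorem 3

We magnify a small cap crossed by about $m$ walls. If $\delta$ is small, Lemma 1 makes the learner nearly a feature matcher on this cap. We show that no feature matcher is accurate enough there.

We may assume that $K$ exceeds a large constant, since otherwise the claim is vacuous. Put $m=K^{40}\le\sqrt n$ and $\rho=m/n$. Use coordinates $\theta\propto(\rho z,1)$ with $z\in\mathbb R^{d-1}$. Wall $i$ becomes $H_i=\{z:u_i\cdot z=t_i\}$. Here $u_i$ is a uniform unit vector, and $t_i$ is independent of it, with density
$$p(t)=\gamma_d\,\rho\,(1+\rho^2t^2)^{-d/2}$$
for a constant $\gamma_d$. On $[-2,2]$ we have $c\rho\le p\le C\rho$ and $|p'|\le C\rho^3$.

**Lemma 4.** *With probability $1-O(m^{-1/20})$, every field of the form*
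$$V(z)=b+\sum_{i:|t_i|<1}c_i\operatorname{sign}(u_i\cdot z-t_i)\,u_i$$
*satisfies $\sup_{|z|<1}|V(z)-z|\ge m^{-19/20}$, where the supremum is taken off the walls.*

*Proof.* Fix a smooth $\chi\ge0$ with compact support in the open unit ball and $\int\chi=1$. Fix a smooth $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$ and $\int\varphi=0$. Put $\ell=m^{-4/5}$ and
$$\varphi_i(z)=\varphi\Big(\frac{u_i\cdot z-t_i}{\ell}\Big),\qquad G=\chi\Big(1-\sum_{i=1}^n\varphi_i\Big),\qquad R_i=\int_{H_i}G .$$

Let $\varepsilon$ be the supremum in the lemma. The jump of $V$ across $H_i$ is $2c_iu_i$, so $|c_i|\le\varepsilon$. Integration by parts gives $\int(V-z)\cdot\nabla G=(d-1)\int G-2\sum_ic_iR_i$. Hence
$$(d-1)\int G\le\varepsilon\Big(\|\nabla G\|_1+2\sum_i|R_i|\Big). \tag{7}$$

We estimate the three terms, none of which depends on $V$. For $|z|\le1$, the bounds on $p$ and the identities $\int\varphi=\int\varphi'=0$ give
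$$|\mathbb E\varphi_i|\le C\rho^3\ell^2,\quad|\mathbb E\nabla\varphi_i|\le C\rho^3\ell,\quad\mathbb E\varphi_i^2\le C\rho\ell,\quad\mathbb E|\nabla\varphi_i|^2\le C\rho/\ell .$$
The $\varphi_i$ are independent, $n\rho=m$, and $n\rho^3\le1$. It follows that $\mathbb E|\nabla G(z)|^2\le Cm/\ell$, and so $\mathbb E\|\nabla G\|_1\le Cm^{9/10}$.

Next, $|\int\chi\varphi_i|\le C\ell$, and this integral is nonzero with probability at most $C\rho$. Thus $\mathbb E(1-\int G)^2\le Cm\ell^2=Cm^{-3/5}$.

Finally, $\varphi_i=1$ on $H_i$, so $R_i=-\sum_{j\ne i}Y_j$ with $Y_j=\int_{H_i}\chi\varphi_j$. Condition on wall $i$, and let $\omega$ be the sine of the angle between $u_i$ and $u_j$. The support of $\varphi_j$ meets $H_i$ within a slab of width $2\ell/\omega$. Therefore
$$|Y_j|\le C\min(1,\ell/\omega)\le C\sqrt{\ell/\omega}.$$
Averaging over $t_j$ gives $\mathbb E[|Y_j|\mid u_j]\le C\rho\ell$. Since $d-1\ge2$, we have $\mathbb E\omega^{-1/2}\le C$. Combining these bounds yields $\mathbb EY_j^2\le C\rho\ell^{3/2}$.

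The $Y_j$ are conditionally independent, and their means sum to $O(\ell^2)$. Hence $\mathbb E[R_i^2\mid x_i]\le Cm\ell^{3/2}=Cm^{-1/5}$. Also $R_i=0$ unless $|t_i|<1$, which has probability at most $C\rho$. Thus $\mathbb E\sum_i|R_i|\le Cm^{9/10}$.

By Markov's inequality, with probability $1-O(m^{-1/20})$ we have $\int G\ge1/2$, and the bracket in (7) is at most $m^{19/20}$. The lemma follows. ∎

Let $\Lambda=\operatorname{diag}(\rho,\dots,\rho,1)$. Substitute $\theta=\Lambda\tilde\theta$ and $\tilde g=\Lambda g$. Then $\tilde\theta\cdot\tilde g=\theta\cdot g$ and $|\theta|\le|\tilde\theta|$, so (2) holds for $\tilde g$ with the same $\delta$. The new unit normals $\tilde x_i$ are proportional to $(u_i,-t_i)$.

Let $I=\{i:|t_i|\le2\}$. Its expected size is $O(m)$, and its expected number of $d$-subsets is $O(m^d)$. Given $I$, the normals indexed by $I$ are independent and have bounded densities on $S$. By Markov's inequality and Lemma 2(ii), with probability $1-O(1/m)$ we have $|I|\le m^2$, and every $d$ of these normals have least singular value at least $m^{-d-1}$. Assume this event and that of Lemma 4. Together they fail with probability $O(K^{-2})$.

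Now take any learner with $r\le K^2/n^2$. By (1), $|g(\theta)-\theta|\le\sqrt2K/n$ for unit $\theta$. So every cell has diameter at most $3K/n$ on $S$, which is much smaller than $\rho$. Any cell that meets the region $|z|<1$ therefore has its closure in the cone over $|z|\le2$.

Lemma 1 thus applies to $\tilde g$, with index set $I$ and with $\Omega$ the cone over $|z|<1$. Its error bound is at most $14dm^{2d+6}\delta$. Keep the first $d-1$ coordinates, denoted by a prime, and divide by $\rho^2$. We obtain a field $V$ of the form in Lemma 4 with
$$|g'/\rho-V|\le14d\,m^{2d+4}n^2\delta\qquad\text{on }|z|<1 .$$
The unit vector $\theta$ with coordinate $z$ satisfies $|\theta'/\rho-z|\le\rho^2\le m^{-2}$. Hence $|g'/\rho-z|\le\sqrt2K/m+m^{-2}$. Lemma 4 now gives
$$m^{-19/20}\le\sqrt2\,m^{-39/40}+m^{-2}+14d\,m^{2d+4}n^2\delta .$$
For large $m$, this implies $n^2\delta\ge m^{-2d-5}=K^{-(80d+200)}$. ∎

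### 5.6 Proof of Theorem 4

Put $m=\lfloor n/2\rfloor$ and $\rho=C\log n/n$ with $C$ large. Let $\mathcal E$ be the event that every cell of the first $m$ walls has diameter at most $\rho$ on $S$. This event does not depend on the answers. By Lemma 2(i), $\Pr(\mathcal E)=1-O(n^{-2})$.

**The learner.** After step $m$, choose a unit vector $u$ in the cell described by the answers so far. If there is no such cell, choose a fixed unit vector. Let $B=\{z\in S:|u\cdot z|\le\rho\}$ and $p=\mu(B)$. The number $p$ does not depend on $u$, and $c\rho\le p\le C\rho$.

Let $j$ be the first index after $m$ with $x_j\in B$. If $\mathcal E$ fails or there is no such index, output $g=0$. Otherwise output
$$g=\frac1M\Big(\int_{S\setminus B}\operatorname{sign}(u\cdot z)\,z\,d\mu(z)+p\,y_jx_j\Big),\qquad M=\sqrt{\kappa^2+2\kappa p\rho+p^2}.$$
By symmetry, the integral equals $\kappa'u$ for some $0\le\kappa'\le\kappa$. Since $|u\cdot x_j|\le\rho$, we have $|g|\le1$, so the output is feasible.

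**Incentives.** Fix $\theta$ and any human policy, and condition on the first $m$ steps. The index $j$ exists with probability $q=1-(1-p)^{n-m}$. Given that it exists, $x_j$ is uniform on $B$. The conditional expectation of $\theta\cdot g$ is therefore at most
$$\mathbf 1_{\mathcal E}\,\frac qM\Big(\int_{S\setminus B}|\theta\cdot z|\,d\mu+\int_B|\theta\cdot z|\,d\mu\Big)=\mathbf 1_{\mathcal E}\,\frac{q\kappa}M .$$
The expectation of this bound is the same for every policy.

DBE attains the bound. On $\mathcal E$ it gives $|u-\theta|\le\rho$, so $u\cdot z$ and $\theta\cdot z$ have the same sign outside $B$. It also gives $y_j\,\theta\cdot x_j=|\theta\cdot x_j|$. Since DBE maximizes the learning reward as well, it is a best response.

**Regret.** The expected regret is $1-\Pr(\mathcal E)\,q\kappa/M$. For $C$ large we have $1-q\le n^{-2}$, and $1-\kappa/M=O(\rho^2)$. The regret is thus $O(\log^2n/n^2)$. ∎
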